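# Quasi-Polynomial Adaptive Prediction for Bounded-Range Sentencing Models Based on Hermite–Padé Lifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excitation-free prediction theory of the saturated sentencing model of Dai, Zheng, Wang and Guo rests on an expansion of exponential dimension, and it does not cover the neural network in that model. We remove the exponential dependence when the primary factors are binary, the noise law is known, and the product of the primary multipliers and the unsaturated sentence stay in a fixed positive range. The prediction is obtained as a root of an estimated algebraic equation, built from Hermite–Padé approximants of the exponential function. For the mechanism model with $O(m)$ factors and any bounded adapted sequence of $n$ cases, the cost per case and, with high probability, the accumulated regret are at most $m^{O(\sqrt{\log n/\log\log n})}$. For every $\alpha>0$, this is $n^\alpha$ times a quasi-polynomial in $m$. The guarantee extends to the hybrid model with an unknown ReLU network of fixed input dimension, with a polynomial overhead. We also prove that, over the relevant range of accuracies, the exponent is optimal up to a constant among all lifts that turn level sets into hyperplanes. Finally, no predictor that works in the original parameters has such a guarantee unless NP has randomized quasi-polynomial algorithms.

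## I. Introduction

A sentencing model that follows the statute combines sums and products: some circumstances adjust the sentence one after another, while others are added together first. Court records are neither independent nor persistently exciting. It is therefore important to know whether such a nonconvex model can be predicted reliably from arbitrary data at a manageable cost. Earlier work bears on this question through model construction and through algorithm design.

First, on the modeling side, [2] introduced a saturated mechanism model, and [3] added a product of primary factors to it. Dai, Zheng, Wang and Guo [1] replaced the constant bias of this model by a neural network. For constant bias, they expanded the model into a linear regression of dimension $2^{m_1}(3+3m_2)$, where $m_1$ and $m_2$ count the primary and the other factors. They proved that a gradient algorithm on this regression has accumulated regret $\sqrt n$, up to a logarithmic factor, without excitation. A second stage trains the full model by Adam, and its global convergence was left open.

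Second, on the algorithmic side, the quasi-Newton method of [4] has logarithmic regret, but here it must store a matrix of exponential size. The recent prediction theories for gradient methods [5] and Adam [6] assume weak convexity or a sector condition, which the expansion is used to secure. Exponential weighting over a parameter grid [7] has small regret and exponential cost. Polynomial approximation is the usual tool in distribution-free learning of nonlinear models (e.g., [8]), but Proposition 1 below shows that the regressions it produces remain exponential in a power of $m_1$. To our knowledge, no earlier method makes both cost and regret quasi-polynomial in the number of factors.

The closest earlier idea is to clear the denominator of a rational approximation and so obtain a polynomial sign representation [9]. We use algebraic approximations of higher degree. Under the assumptions summarized in the abstract and stated in Section III, our contributions are as follows.

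- We construct an implicit linear representation of the mechanism model with accuracy $\epsilon$ and dimension $m^{O(\sqrt{\log(1/\epsilon)/\log\log(1/\epsilon)})}$.
- We give a recursive predictor whose cost per case and high-probability regret are $m^{O(\sqrt{\log n/\log\log n})}$, with no excitation condition.
- We obtain a global guarantee for the hybrid model with all network weights unknown. For a fixed number of network inputs, the regret is multiplied by a polynomial in the width, and the cost by a polynomial in the width and $n$.
- We prove a matching dimension bound for arbitrary lifts, for small $\epsilon$ down to $\exp(-\log^2m/\log\log m)$. We also prove a conditional hardness result for training in the original parameters.

Section II presents the model and its lift, and Section III the algorithm. Section IV states the prediction theory. Section V treats three baseline approaches, and Section VI concludes. All proofs are in the Appendix.

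## II. The Hybrid Model and Its Implicit Lift

The hybrid SMNN model of [1] is

$$z_{k+1}=S_k(f_k+w_{k+1}),\qquad f_k=f(X_k),\qquad k\ge1, \tag{1}$$

$$f(X)=\big[a+bx^{(1)}+cx^{(2)}\big]\prod_{i=1}^{m_1}\big(1+p_iv^{(i)}\big)\Big[1+\sum_{j=1}^{m_2}q_ju^{(j)}+h(\eta)\Big]. \tag{2}$$

Here $X=(a,x,v,u,\eta)$ describes a case, $w_{k+1}$ is noise, and $S_k$ clips its argument to the statutory range $[L_k,N_k]$. The function $h$ is a ReLU network with $m_3$ inputs and two hidden layers of width $H$. The numbers $b,c,p_i,q_j$ and the weights and biases of $h$ are unknown.

The mechanism (SM) model is the case of an unknown constant $h\equiv h_0$; we then put $m_3=0$ and $H=1$. Throughout,

$$m=\max\{16,\ m_1+3(1+m_2+m_3)\}.$$

Let $v$ be binary and $p_i>-1$, and put $\beta_i=\log(1+p_i)$. Wherever $h(\eta)=h_0+h_1^\top\eta$ is affine,

$$f=te^s,\qquad s=\beta^\top v,\qquad t=\gamma^\top\psi, \tag{3}$$

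with $\psi=(a,x^{(1)},x^{(2)})\otimes(1,u,\eta)$ and $\gamma=(1,b,c)\otimes(1+h_0,q,h_1)$.

We approximate the equation $f=y$, rather than the function $f$. Fix $B\ge1$ and let $I=[e^{-B},e^B]$. For an even integer $d$, define

$$\omega(\zeta)=\prod_{j=0}^{d-1}(\zeta-j),\qquad \Omega(\zeta)=\Big(\frac{\omega((d-1)/2)}{\omega(\zeta)}\Big)^d,$$

$$A_j(s)=\operatorname*{Res}_{\zeta=j}\,e^{-s(\zeta-j)}\Omega(\zeta),\qquad Q(s,t)=-8\sqrt d\,e^{3Bd/2}\sum_{j=0}^{d-1}A_j(s)t^j. \tag{4}$$

The poles have order $d$, so $Q(s,t)=\sum_{0\le i,j<d}Q_{ij}s^it^j$ is a real polynomial. Its coefficients can be computed by power series division in $d^{O(1)}$ operations. For $d=2$, it is proportional to $(2+s)t-(2-s)$.

**Theorem 1.** *Let $d\ge6B$ be even. Then $|Q_{ij}|\le d^{2d^2}$. Moreover, whenever $|s|\le B$, $f=te^s\in I$ and $y\in I$,*

$$Q(s,t/y)=W\cdot(f-y)+r,\qquad 1\le W\le e^{6Bd},\qquad |r|\le(5B/d)^{d^2}, \tag{5}$$

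*where $W$ and $r$ may depend on $s,t,y$.*

The left side of (5) is an inner product $\Phi(X,y)^\top\Theta$, where

$$\Phi(X,y)=\big(Q_{ij}\,y^{-j}\,v^{\otimes i}\otimes\psi^{\otimes j}\big)_{0\le i,j<d},\qquad \Theta=\big(\beta^{\otimes i}\otimes\gamma^{\otimes j}\big)_{0\le i,j<d}. \tag{6}$$

The regressor $\Phi$ is known, and $\Theta$ depends only on the parameters. We call (6) the *implicit lift*. Its dimension is $D\le m^{2d}$.

**Remark 1.** The dimension is governed by $d$, whereas the accuracy is governed by $d^2$. The $A_j$ are Hermite's classical approximants, and the smallness of their remainder is well known in transcendence theory [10]. Prediction also requires the two-sided bound on $W$, which excludes spurious roots far from $y=f$. We derive it from the positivity of Pólya frequency functions [11].

## III. A Root-Finding Newton Algorithm

### A. Notations and Assumptions

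**Notations.** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and

$$\ell(n)=\sqrt{\log n/\log\log n},\qquad n\ge16.$$

The cases $X_k$, thresholds $L_k,N_k$ and sentences $z_k$ are adapted to a filtration $\{\mathcal F_k\}$. The *cost* of a step is the number of stored reals plus the number of real arithmetic operations. A comparison, an exponential, or an evaluation of the function $G_k$ below counts as one operation.

**Assumption 1.** We have $v_k\in\{0,1\}^{m_1}$, $\eta_k\in[0,1]^{m_3}$ and $p_i>-1$. A known $M\ge2$ bounds the absolute value of every entry of $X_k$, every unknown parameter, and every $\beta_i$. The width $H$ is known.

**Assumption 2.** For a known $B\ge1$ and all $k$,

$$|\beta^\top v_k|\le B,\qquad 3e^{-B}\le f_k\le e^B/3.$$

**Assumption 3.** For known constants $U$ and $\underline g>0$, we have $0<N_k-L_k\le U$. The function $G_k(y)=\mathbb E[S_k(y+w_{k+1})\mid\mathcal F_k]$ is known, and it is differentiable on $I$ with $G_k'\ge\underline g$.

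Since $S_k$ is 1-Lipschitz, $G_k'\le1$.

**Remark 2.** Assumption 2 is not made in [1]. Its first part follows from the bound $\|\theta\|_1\le L$ imposed there on the expanded parameter, provided that $p_i\ge-1/2$ and $|1+h_0|\ge1/2$. Indeed, in that case $|\beta^\top v|\le2\sum_i\log(1+|p_i|)\le2\log(2L)$. The second part keeps the unsaturated sentence bounded and away from zero. Neither part asks the data to identify any parameter.

### B. The Algorithm

The algorithm restarts in each epoch $2^l\le k<2^{l+1}$, $l\ge0$. In epoch $l$, put $\epsilon=e^{-B}2^{-l}$, and let $d$ be the least even integer with $d\ge6B$ and $(5B/d)^{d^2}\le\epsilon$. Set

$$\kappa=e^{6Bd},\qquad \mu=2\kappa/\underline g,\qquad \Lambda=d^{3d^2}(2mHM)^{5d}.$$

**Algorithm 1 (SM model).** Begin each epoch with $\Theta_k=0$ and with $P_k$ equal to $\Lambda^2$ times the identity. On receiving $X_k$, write $\hat Q(y)=\Phi(X_k,y)^\top\Theta_k$ and proceed as follows.

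1. If $\hat Q(e^B)>0$, set $y_k=e^B$. Otherwise, if $\hat Q(e^{-B})<0$, set $y_k=e^{-B}$. If neither holds, find by bisection $y_k\in I$ with $|\hat Q(y_k)|\le\epsilon$.
2. Put $\varphi_k=\Phi(X_k,y_k)$. If bisection was used, set $\bar\Theta_k=\Theta_k$. Otherwise set
$$\bar\Theta_k=\Theta_k-\frac{\hat Q(y_k)}{\varphi_k^\top P_k\varphi_k}P_k\varphi_k.$$
3. Predict $\hat z_{k+1}=G_k(y_k)$.
4. After observing $z_{k+1}$, update
$$P_{k+1}^{-1}=P_k^{-1}+\varphi_k\varphi_k^\top,\qquad \Theta_{k+1}=\bar\Theta_k+\mu P_{k+1}\varphi_k\big[z_{k+1}-G_k(y_k)\big].$$

For the hybrid model, we run local copies of this recursion. Let

$$\rho=1/\lceil12m_3H^2M^5e^B\kappa/\epsilon\rceil,$$

and let $\mathcal T$ be the set of $(m_3+1)$-tuples of points of the grid $[0,1]^{m_3}\cap\rho\mathbb Z^{m_3}$. A tuple $T$ is *awake* at time $k$ if $\eta_k$ is within $\ell_\infty$-distance $\rho$ of its convex hull.

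**Algorithm 2 (SMNN model).** Begin each epoch with one copy of Algorithm 1 and a weight $\pi_T=1$ for each $T\in\mathcal T$. At time $k$:

1. Obtain a prediction $\hat z^T_{k+1}$ from each awake copy. Output their $\pi$-weighted average $\hat z_{k+1}$.
2. Update each awake copy as in Algorithm 1, and multiply its weight by
$$\exp\Big(\frac{(z_{k+1}-\hat z_{k+1})^2-(z_{k+1}-\hat z^T_{k+1})^2}{2U^2}\Big).$$

**Remark 3.** The factor $W$ in (5) is unknown, so (5) is not an ordinary regression. Choosing $y_k$ as a root resolves this difficulty: the parameter error in the direction $\varphi_k$ is then, up to $O(\epsilon)$, a positive multiple of $f_k-y_k$. Prediction at a root also appears in defensive forecasting [12]. The matrix recursion is that of [4], [13], and the weighting is the specialist rule of [14].

## IV. Prediction Theory

The best mean-square prediction of $z_{k+1}$ is $G_k(f_k)$. As in [1], the regret is

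$$R_k=\big[G_k(f_k)-\hat z_{k+1}\big]^2.$$

In this section, $C$ denotes constants that depend only on $B,M,U,\underline g$.

**Theorem 2.** *Consider the SM model under Assumptions 1–3, and let $0<\delta<1$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\sum_{k=1}^nR_k\le m^{C\ell(n)}\log(2/\delta)\qquad\text{for all }n\ge16.$$

*The cost of step $n$ is at most $m^{C\ell(n)}$.*

**Theorem 3.** *Consider the SMNN model with $m_3\ge1$ under Assumptions 1–3, and let $0<\delta<1$. With probability at least $1-\delta$, Algorithm 2 satisfies*

$$\sum_{k=1}^nR_k\le(2H+2m_3)^{4m_3}\,m^{C\ell(n)}\log(2/\delta)\qquad\text{for all }n\ge16.$$

*The cost of step $n$ is at most $(m_3Hn)^{Cm_3^2}\,m^{C\ell(n)}$.*

**Corollary 1.** *For every $\alpha>0$, the factor $m^{C\ell(n)}$ in both theorems is at most*

$$m^{C_\alpha\log m/\log\log m}\;n^\alpha, \tag{7}$$

*where $C_\alpha$ depends only on $\alpha$ and $C$. For each fixed model, $\sum_{k\le n}R_k=O(n^\alpha)$ almost surely, for every $\alpha>0$.*

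Thus a quasi-polynomial number of cases makes the averaged regret of the SM predictor small, whatever their order or dependence. For fixed $m_3$ and polynomial width, the same holds for the hybrid model.

**Remark 4.** The gain concerns growth in the number of factors. For a fixed SM model and $n\to\infty$, the logarithmic regret of [4] is smaller. Our constants are large, and we claim no numerical advantage at the value $m_1=13$ used in [1]. The algorithms predict sentences and do not estimate the individual legal weights.

## V. Comparison with Baseline Approaches

We compare approaches through lower bounds, using the SM model with $m_1=m_2$. A pair consisting of a parameter and a case is *admissible* if it satisfies Assumptions 1 and 2 with $M=2$ and $B=3$.

### A. Explicit Regressions

One might try to truncate or compress the expansion of [1]. No such regression has a dimension of the form (7) with $\alpha\le1$ and $n=1/\epsilon$.

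**Proposition 1.** *Let $m_1\ge256$. Suppose that for each $\epsilon\in(0,1)$ there are a regressor $\phi(X)$ and a parameter map $\theta$, of dimension at most $A/\epsilon$, with $|\phi(X)^\top\theta-f(X)|\le\epsilon$ on all admissible pairs. Then $A\ge2^{m_1^{1/4}-9}$.*

### B. Arbitrary Lifts

Let $\mathcal D(\epsilon)$ be the least dimension of a regressor $\Phi(X,y)$ and a parameter map $\Theta$ such that

$$(f(X)-y)\,\Phi(X,y)^\top\Theta>0$$

for all admissible pairs and all $y\in I$ with $|f(X)-y|>\epsilon$. No continuity, norm bound or computability is required of these maps.

**Theorem 4.** *There is an absolute constant $C_0$ such that, for all integers $2\le d\le m_1/3$,*

$$\mathcal D(\epsilon)\ge m_1^{d/2}d^{-C_0d^2}\qquad\text{whenever }\epsilon\le d^{-C_0d^2}. \tag{8}$$

*Consequently, there are absolute constants $c_1,c_2,\epsilon_0>0$ such that*

$$m^{c_1\ell(1/\epsilon)}\le\mathcal D(\epsilon)\le m^{c_2\ell(1/\epsilon)}\qquad\text{for }\ e^{-\log^2m/\log\log m}\le\epsilon\le\epsilon_0.$$

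*For each fixed $\alpha>0$, as $m\to\infty$,*

$$\log\sup_{0<\epsilon<1}\epsilon^\alpha\mathcal D(\epsilon)\asymp\frac{\log^2m}{\log\log m}.$$

The Hermite–Padé lift therefore has optimal dimension up to the constant in the exponent. No other choice of lift removes the quasi-polynomial factor from the cost in (7).

### C. Training in the Original Parameters

Call a predictor *proper* if, before seeing $X_k$, it outputs rational values for the parameters of (2) and then predicts with them. Online training of (2) by Adam in finite precision is of this kind.

**Proposition 2.** *Let $\alpha>0$ and $A(m)=\exp((\log m)^{O(1)})$. Suppose that a randomized proper predictor uses $(A(m)n)^{O(1)}$ bit operations on $n$ cases with rational data of bounded bit length. Suppose also that $\mathbb E\sum_{k\le n}R_k\le A(m)n^{1-\alpha}$ on all such admissible data with no noise and thresholds $0$ and $21$. Then every problem in NP has a randomized quasi-polynomial-time algorithm.*

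This does not exclude slow convergence of Adam, or convergence after an exponential-time first stage such as that of [1]. Related hardness for proper online learning of ReLU networks is proved in [19]. Here the mechanism alone is hard.

## VI. Conclusion

For binary primary factors, a known noise law and a fixed positive range, the sentencing mechanism can be predicted without excitation at quasi-polynomial cost. The same holds for the hybrid model with a fixed number of network inputs. The method learns an algebraic equation for the sentence, and its dimension is optimal among lifts up to a constant in the exponent. Theorem 4 does not apply to all algorithms. It remains open whether a data-dependent representation can give polynomial cost and regret $m^{O(1)}n^{1-\alpha}$ under our assumptions.

## VII. Appendix

Put $\nu_{k+1}=z_{k+1}-G_k(f_k)$. Symbols introduced inside a lemma or proof are local to it.

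**Lemma 1.** *For any adapted sequence $\{\xi_k\}$ and any $c>0$, the following holds over a given epoch with probability at least $1-\delta$:*

$$\sum\xi_k\nu_{k+1}\le c\sum\xi_k^2+\frac{U^2}{8c}\log\frac1\delta.$$

*Proof.* Given $\mathcal F_k$, the variable $\nu_{k+1}$ is centered and lies in an interval of length at most $U$. By Hoeffding's lemma, $\exp(\lambda\sum\xi_k\nu_{k+1}-\lambda^2U^2\sum\xi_k^2/8)$ is a supermartingale. Take $\lambda=8c/U^2$ and apply Markov's inequality. ∎

**Lemma 2** (Forster [15]). *Suppose a finite $\pm1$ matrix is the sign pattern of inner products of vectors in $\mathbb R^D$. Then it is also the sign pattern of inner products of unit vectors for which the mean squared inner product is at least $1/D$.*

**Lemma 3.** *Let Assumptions 2 and 3 hold. Run Algorithm 1 at a set $\mathcal K$ of times in an epoch of length $n$, where $\{k\in\mathcal K\}\in\mathcal F_k$. Suppose that $\|\Phi\|\le\Lambda$, and that a fixed $\Theta$ with $\|\Theta\|\le\Lambda$ satisfies*

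$$\Phi(X_k,y)^\top\Theta=W(f_k-y)+r,\qquad1\le W\le\kappa,\qquad|r|\le2\epsilon \tag{9}$$

*for all $k\in\mathcal K$ and $y\in I$. Then, with probability at least $1-\delta$,*

$$\sum_{k\in\mathcal K}(f_k-y_k)^2\le\frac12+\frac{9n\epsilon^2}{\underline g}+\frac{2\kappa U^2}{\underline g^2}\Big[D\log(1+n\Lambda^4)+\log\frac1\delta\Big].$$

*Proof.* Let $V_k=(\Theta-\Theta_k)^\top P_k^{-1}(\Theta-\Theta_k)$, which is initially at most $1$. The distance from $f_k$ to either endpoint of $I$ is at least $2e^{-B}\ge2\epsilon$. Hence (9) gives

$$\Phi(X_k,e^B)^\top\Theta\le0\le\Phi(X_k,e^{-B})^\top\Theta.$$

Thus any correction in Step 2 is a projection, in the $P_k^{-1}$-norm, onto a halfspace containing $\Theta$. It does not increase $V_k$. In all cases $|\varphi_k^\top\bar\Theta_k|\le\epsilon$.

Put $F_k=\varphi_k^\top(\Theta-\bar\Theta_k)$, $\Delta_k=f_k-y_k$ and $E_k=z_{k+1}-G_k(y_k)$. Expanding the update gives

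$$V_{k+1}\le V_k+F_k^2-2\mu F_kE_k+\mu^2E_k^2\varphi_k^\top P_{k+1}\varphi_k. \tag{10}$$

Here $|E_k|\le U$, and $E_k=g_k\Delta_k+\nu_{k+1}$ with $\underline g\le g_k\le1$. Also $F_k=W\Delta_k+r'$ with $|r'|\le3\epsilon$, so

$$2F_k\Delta_k=F_k^2/W+W\Delta_k^2-r'^2/W.$$

By the choice of $\mu$,

$$2\mu g_kF_k\Delta_k\ge2F_k^2+2\kappa\Delta_k^2-9\mu\epsilon^2.$$

Moreover, $\varphi_k^\top P_{k+1}\varphi_k=1-\det P_{k+1}/\det P_k\le\log(\det P_k/\det P_{k+1})$. Summing (10) therefore yields

$$2\kappa\sum\Delta_k^2\le1+9\mu n\epsilon^2+\sum(-2\mu F_k\nu_{k+1}-F_k^2)+\mu^2U^2D\log(1+n\Lambda^4).$$

By Lemma 1 with $c=1/(4\mu^2)$, the sum on the right is at most $\frac12\mu^2U^2\log(1/\delta)$. Divide by $2\kappa$. ∎

The next lemma is a form of Sherstov's pattern matrix bound; see [16].

**Lemma 4.** *Let $\mathbf a$ be an array of independent, finitely valued entries, arranged in blocks of size $N$ and identically distributed within each block. Let $\iota$ independently select one uniformly random position in each block, and let $\xi=\xi(\mathbf a,\iota)$ list the selected entries. If $g(\xi)$ is orthogonal to all functions of fewer than $d$ coordinates, then for any vector-valued maps $\Phi,\Theta$,*

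$$\big|\mathbb E[\Phi(\iota)^\top\Theta(\mathbf a)g(\xi)]\big|^2\le N^{-d}\max_\iota\|\Phi(\iota)\|^2\;\mathbb E\|\Theta\|^2\;\mathbb Eg^2.$$

*Proof.* By Cauchy–Schwarz, the left side is at most $\mathbb E\|\Theta\|^2\cdot\mathbb E_{\mathbf a}\|\mathbb E_\iota\Phi(\iota)g(\xi)\|^2$. Write the orthogonal (Hoeffding) decomposition as $g=\sum_{|S|\ge d}g_S$. Then

$$\mathbb E_{\mathbf a}\big[g(\xi(\mathbf a,\iota))\,g(\xi(\mathbf a,\iota'))\big]=\sum_{S:\ \iota=\iota'\text{ on }S}\mathbb Eg_S^2\ge0.$$

The average of this expression over independent $\iota,\iota'$ is $\sum_SN^{-|S|}\mathbb Eg_S^2\le N^{-d}\mathbb Eg^2$. Expanding the squared norm proves the claim. ∎

The sharp complex version of the following estimate is due to Coman and Poletsky [18].

**Lemma 5.** *For $d\ge2$ and $\phi(s)=\sum_{0\le i,j<d}c_{ij}s^ie^{js}$ with real coefficients,*

$$\max_{|s|\le1/20}|\phi(s)|\ge d^{-O(d^2)}\max_{i,j}|c_{ij}|.$$

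*Proof.* Normalize $\max|c_{ij}|=1$ and put $n=d^2$. Taking Laplace transforms gives, for large $|\zeta|$,

$$\sum_{i,j}\frac{i!\,c_{ij}}{(\zeta-j)^{i+1}}=\sum_{l\ge0}\frac{\phi^{(l)}(0)}{\zeta^{l+1}}.$$

Multiplication by $\omega^d$ turns the left side into a polynomial. By the right side, its coefficients are at most $d^n\max_{l<n}|\phi^{(l)}(0)|$ in absolute value. On $|\zeta-j|=1/2$ we have $|\zeta|\le d$ and $|\omega|^{-d}\le2^n$. Cauchy's formula for $i!\,c_{ij}$ now gives

$$1\le d^{O(n)}\max_{l<n}|\phi^{(l)}(0)|.$$

Let $T$ be the Taylor polynomial of $\phi$ of degree $2n-1$. Since $|\phi|\le d^2e^d$ on the unit disc, $|\phi-T|\le2d^2e^dx^{2n}$ on $[-x,x]$ for $x\le1/2$. Markov's polynomial inequality gives $|T^{(l)}(0)|\le(4n^2/x)^l\max_{[-x,x]}|T|$. Hence, for an absolute $C_1\ge4$,

$$1\le d^{C_1n}x^{-n}\Big(\max_{|s|\le x}|\phi(s)|+x^{2n}\Big).$$

Take $x=d^{-C_1-1}\le1/32$. The second term then contributes $d^{-n}\le1/2$, and the claim follows. ∎

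**Proof of Theorem 1.** Put $C_d=8\sqrt d\,e^{3Bd/2}$ and $c_*=(d-1)/2$, so that $|\omega(c_*)|\le(d/2)^d$. On $|\zeta-j|=1/2$ we have $|\Omega|\le d^{d^2}$. Since $C_d\le d^{d^2}$, Cauchy's formula gives the coefficient bound.

*Step 1: an identity.* For $-1\le j\le d-1$ and $c=j+1/2$, define

$$J_j=\frac1{2\pi}\int_{\mathbb R}e^{-s(c+\mathrm i\tau)}\Omega(c+\mathrm i\tau)\,d\tau.$$

The residue theorem gives $A_j(s)e^{-js}=J_j-J_{j-1}$. Put $\lambda=f/y\in[e^{-2B},e^{2B}]$, so that $t/y=\lambda e^{-s}$. Summation by parts yields the equality in (5), with

$$W=\frac{C_d}{y}\sum_{j=0}^{d-2}\lambda^jJ_j,\qquad r=C_d\big(J_{-1}-\lambda^{d-1}J_{d-1}\big). \tag{11}$$

*Step 2: positivity.* We have

$$\frac{\Omega(c+\mathrm i\tau)}{\Omega(c)}=\prod_{l=0}^{d-1}\Big(1-\frac{\mathrm i\tau}{l-c}\Big)^{-d}.$$

This is the characteristic function of $\sum_l\Gamma_l/(l-c)$, where the $\Gamma_l$ are independent Gamma variables of shape $d$ and rate $1$. Denote the density of this sum by $\varrho_c$. By Fourier inversion,

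$$J_j=e^{-cs}\,\Omega(c)\,\varrho_c(s)\ge0, \tag{12}$$

where $\Omega(c)>0$ because $d$ is even.

*Step 3: the upper bound on $W$.* Let $0\le j\le d-2$. The sorted distances from $c$ to $0,\dots,d-1$ dominate the sequence $\frac12,\frac12,\frac32,\frac32,\dots$, which is attained at $c_*$. Thus $\Omega(c)\le1$.

The two nearest poles bound the modulus of the characteristic function by $(1+4\tau^2)^{-1}$, so $\varrho_c\le1/4$. It follows that

$$W\le C_d\,d\,e^{3Bd}/4=2d^{3/2}e^{9Bd/2}\le e^{6Bd}.$$

*Step 4: the lower bound on $W$.* By (12), we may keep only the term $j=d/2-1$, for which $c=c_*$. Its characteristic function is

$$\prod_{l=1}^{d/2}\Big(1+\frac{\tau^2}{(l-1/2)^2}\Big)^{-d}\ge e^{-d\pi^2\tau^2/2}.$$

Hence $\varrho_{c_*}(0)\ge1/(\pi\sqrt{2\pi d})\ge1/(8\sqrt d)$.

The factor $(1+4\tau^2)^{-1}$ shows that $\varrho_{c_*}$ is a convolution of $\frac14e^{-|s|/2}$ with a probability law. Therefore $\varrho_{c_*}(s)\ge e^{-|s|/2}\varrho_{c_*}(0)$, and

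$$W\ge\frac{C_d}{8\sqrt d}\,e^{-B}\,e^{-B(d-2)}\,e^{-B(d-1)/2}\,e^{-B/2}=e^B\ge1.$$

*Step 5: the remainder.* For $j=-1$ or $j=d-1$, the random variable in Step 2 is, up to sign, a sum of $n=d^2$ independent exponential variables. The product of their rates is $|\omega(c)|^d$. Bounding each exponential density by its rate gives

$$\varrho_c(s)\le|\omega(c)|^d\,\frac{|s|^{n-1}}{(n-1)!}.$$

Since $(n-1)!\ge(n/e)^n/n$, we obtain $0\le J_j\le d^2e^{Bd}(eB/(2d))^n$. By (11) and $d\ge6B$,

$$|r|\le8d^{5/2}e^{9Bd/2}\Big(\frac{eB}{2d}\Big)^n\le e^{7Bd}\Big(\frac{eB}{2d}\Big)^n\le\Big(\frac{5B}d\Big)^n.\qquad∎$$

**Proof of Theorem 2.** Consider an epoch with $2^l\le n$. For $d\ge25B^2$ we have $(5B/d)^{d^2}\le d^{-d^2/2}$. The chosen degree therefore satisfies $d\le C\ell(n)$. Consequently $D$, $\kappa$, $\log\Lambda$ and $\log n$ are all at most $m^{C\ell(n)}$.

By (6) and the coefficient bound, $\|\Theta\|$, $\|\Phi\|$ and $\|\partial_y\Phi\|$ are at most $\Lambda$. Theorem 1 gives (9). Apply Lemma 3 in epoch $l$ with failure probability $\delta/((l+1)(l+2))$. Since $R_k\le(f_k-y_k)^2$ and $2^l\epsilon^2\le1$, summing over the epochs proves the regret bound.

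The rank-one updates cost $O(D^2)$. To count bisection steps, note that the halfspaces in Step 2 of Algorithm 1 contain $0$. Thus (10) also holds with $0$ in place of $\Theta$, and then $|F_k|\le\epsilon$. This gives

$$\|\Theta_k\|\le\Lambda\sqrt n\,(1+\mu U),$$

whether or not (9) holds. So $\hat Q$ has Lipschitz constant at most $\Lambda^2\sqrt n(1+\mu U)$, and $C\log(\Lambda n\kappa/\epsilon)$ bisection steps suffice. ∎

**Proof of Theorem 3.** A set of $H$ hyperplanes cuts $\mathbb R^{m_3}$ into at most $(H+1)^{m_3}$ cells. Applying this to both layers covers the cube by at most $(H+1)^{2m_3}$ full-dimensional polytopes on which $h$ is affine. Each has at most $2H+2m_3$ facets. Its barycentric subdivision has one simplex per complete flag of faces, and so has at most $(2H+2m_3)^{m_3}$ simplices. Hence the cube is covered by

$$J\le(2H+2m_3)^{3m_3}$$

simplices on each of which $h$ is affine. The slope entries of these affine pieces are at most $H^2M^3$ in absolute value, and their intercepts at most $3H^2M^3$. The corresponding vectors (6) thus satisfy the bound $\Lambda$.

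Fix an epoch and one of these simplices. Round its vertices to the grid to obtain $T\in\mathcal T$. This tuple is awake whenever $\eta_k$ lies in the simplex. Conversely, whenever it is awake, $\eta_k$ is within distance $2\rho$ of the simplex.

Let $\tilde f$ be (2) with $h$ replaced by its affine piece on this simplex. Both $h$ and that piece are $m_3H^2M^3$-Lipschitz in $\ell_\infty$. At awake times, therefore,

$$|f_k-\tilde f(X_k)|\le3M^2e^B\cdot4m_3H^2M^3\rho\le\epsilon/\kappa.$$

In particular, $\tilde f(X_k)\in I$. Theorem 1 applied to $\tilde f$ gives (9), so Lemma 3 applies to this copy.

The function $x\mapsto e^{-(z-x)^2/(2U^2)}$ is concave on $|z-x|\le U$. By Jensen's inequality, the total weight never increases. Hence $\pi_T\le|\mathcal T|$, which means that

$$\sum_{k:\ T\text{ awake}}\big[(z_{k+1}-\hat z_{k+1})^2-(z_{k+1}-\hat z^T_{k+1})^2\big]\le2U^2\log|\mathcal T|.$$

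Put $\chi_k=G_k(f_k)-\hat z_{k+1}$ and $\chi_k'=G_k(f_k)-\hat z^T_{k+1}$. The summand equals $\chi_k^2-\chi_k'^2+2\nu_{k+1}(\chi_k-\chi'_k)$. Apply Lemma 1 with $c=1/16$, taking $\xi_k=-2(\chi_k-\chi_k')$ at awake times and $\xi_k=0$ otherwise. With probability at least $1-\delta'$,

$$\sum_{k:\ T\text{ awake}}R_k\le3\sum_{k:\ T\text{ awake}}\chi_k'^2+4U^2\log(|\mathcal T|/\delta').$$

Lemma 3 bounds the sum on the right. Use $\delta'=\delta/(2J(l+1)(l+2))$ in both lemmas, and sum over the $J$ tuples and over the epochs. Every time is counted at least once, and $R_k\ge0$.

Finally,

$$|\mathcal T|=(1+1/\rho)^{m_3(m_3+1)}\le(m_3Hn)^{Cm_3^2}.$$

Thus $\log|\mathcal T|$, $\log J$ and $\log\Lambda$ are at most $(2H+2m_3)m^{C\ell(n)}$, which gives the regret bound. Testing whether a tuple is awake is a linear program with $O(m_3)$ variables and constraints, solvable by enumerating bases. Together with the cost of each copy, this gives the cost bound. ∎

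**Proof of Corollary 1.** If $n\le m$, then $\ell(n)\le\ell(m)\le\log m/\log\log m$. If $n>m$, then

$$C\ell(n)\log m\le C\sqrt{\log n}\,\frac{\log m}{\sqrt{\log\log m}}\le\alpha\log n+\frac{C^2\log^2m}{4\alpha\log\log m}.$$

The almost sure assertion follows by letting $\delta\downarrow0$. ∎

**Proof of Proposition 1.** Let $d=\lfloor m_1^{1/4}/4\rfloor$ and $\epsilon=(2d)^{-d}/2$. Form $d$ blocks of $N=\lfloor m_1/d\rfloor\ge16(2d)^3$ primary factors. Give them independent uniform weights $\pm1/(2d)$, and set all other parameters to zero. Each case has $a=1$ and one active factor in each block. Then $f=\prod_i(1+\xi_i/(2d))$ with uniform signs $\xi_i$, and all pairs are admissible.

Let $F=\phi^\top\theta$ be the assumed approximation, of dimension $D$, and let $g=\prod_i\xi_i$. Then $\mathbb E[fg]=2\epsilon$, so $\mathbb E[Fg]\ge\epsilon$. Also $|F|\le2$.

Restrict to the span of the vectors $\theta$ and change basis so that $\mathbb E\theta\theta^\top$ is the identity. Then $\mathbb E\|\theta\|^2\le D$ and $\|\phi\|^2=\mathbb E_{\mathbf a}F^2\le4$. Lemma 4 gives $\epsilon^2\le4DN^{-d}$. Hence

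$$A\ge\epsilon D\ge\epsilon^3N^d/4\ge16^d/32\ge2^{m_1^{1/4}-9}.\qquad∎$$

**Proof of Theorem 4.** The combination of Lemmas 2 and 4 follows the strategy of [16]. The encoding modulo one in Step 3 is inspired by [17].

*Step 1: a finite family.* Let $N=\lfloor m_1/(3d)\rfloor$, and let $K=d^{O(d^2)}$ be an integer fixed in Step 4. Form $3d$ blocks of size $N$ from the primary factors, and likewise from the other factors. In each of these two families, call $d$ blocks *fine* and $2d$ blocks *coarse*.

Assign independent uniform values $\mathbf a$ to the factors, from $\{0,1/K,\dots,1-1/K\}$ in fine blocks and from $\{0,1\}$ in coarse blocks. Put $\beta_i=-\mathbf a_i/(3d)$ for primary factors and $q_j=\mathbf a_j/(3d)$ for other factors. Set the remaining parameters to zero.

A case $\iota$ has $a=1$ and activates one factor in each block. If $\sigma$ and $\tau$ are the sums of the selected values in the two families, then

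$$f=e^{-\sigma/(3d)}\big(1+\tau/(3d)\big).$$

All these pairs are admissible, and $f$ takes at most $(3dK)^2$ values. If $\epsilon\le(50dK)^{-2}$, there is therefore a $y$ with $ye^{1/2}\in[1.5,1.515]$ at distance more than $\epsilon$ from all of them. Fix this $y$.

Suppose a lift of dimension $D$ exists. Lemma 2 gives an inner product of unit vectors, $F(\mathbf a,\iota)$, that has the sign of $f-y$ and satisfies $\mathbb E|F|\ge\mathbb EF^2\ge1/D$.

*Step 2: reduction to low order.* Let $\bar F(\xi)=\mathbb E[F\mid\xi]$, where $\xi$ lists the selected values. The sign of $F$ depends only on $(\sigma,\tau)$, so $\mathbb E|\bar F|\ge1/D$. Write $\bar F=F_0+F_1$, where $F_0$ collects the Hoeffding components of order below $d$. Lemma 4 with $g=F_1$ gives $\mathbb EF_1^2\le N^{-d}$.

Average all three functions over permutations of the coarse coordinates within each family. This preserves the sign of $\bar F$ and both bounds. Let $n_1,n_2$ count the ones among the coarse coordinates of the two families. The symmetrization of a product of $i$ bits is a polynomial of degree $i$ in their count. Hence $F_0$ is now a sum of terms

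$$(\text{a function of }j\text{ fine coordinates})\cdot n_1^in_2^{i'},\qquad i+i'+j<d. \tag{13}$$

*Step 3: reduction to a polynomial.* For $\sigma,\tau\in[d,2d)\cap K^{-1}\mathbb Z$, define a law $\mathbb P_{\sigma\tau}$ as follows. Choose the fine coordinates $\xi_1,\dots,\xi_d$ of the first family uniformly subject to $\sum\xi_i\equiv\sigma\pmod1$. Then choose its coarse coordinates uniformly with $n_1=\sigma-\sum\xi_i$ ones; this number is an integer in $(0,2d)$. Treat the second family independently, using $\tau$.

Any $d-1$ fine coordinates of one family are independent and uniform under this law. Substituting for $n_1,n_2$ in (13) and expanding therefore shows that

$$P(\sigma,\tau)=\mathbb E_{\sigma\tau}F_0$$

is given by a polynomial of total degree below $d$. Let $\|P\|$ be its maximum modulus on $[d,2d]^2$.

Let $\mathbb P_*$ be the average of the $(dK)^2$ laws $\mathbb P_{\sigma\tau}$. Under $\mathbb P_*$ the fine coordinates are uniform, so its density with respect to the uniform law is at most $2^{4d}$. With $\Delta=2^{4d}N^{-d/2}$, we get

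$$\mathbb E_*|F_1|\le\Delta,\qquad\mathbb E_{\sigma\tau}|F_1|\le(dK)^2\Delta. \tag{14}$$

Given the fine coordinates, $(n_1,n_2)$ is uniform under $\mathbb P_*$ on a $d\times d$ block of consecutive integers. Lagrange interpolation in each count gives $\mathbb E|F_0|\le(2d)^{2d}\mathbb E_*|F_0|$.

Since $\bar F$ has constant sign under $\mathbb P_{\sigma\tau}$, we also have $\mathbb E_{\sigma\tau}|F_0|\le|P(\sigma,\tau)|+2\mathbb E_{\sigma\tau}|F_1|$. Combining these bounds,

$$1/D\le(2d)^{2d}\big(\|P\|+3\Delta\big). \tag{15}$$

*Step 4: the polynomial is small.* We may assume $P\ne0$. The curve $f=y$ contains the arc

$$\sigma=3d(\tfrac12+s),\qquad\tau=3d(ye^{1/2}e^s-1),\qquad|s|\le1/20,$$

which lies in $[1.2d,1.8d]^2$. Use these formulas, with $t$ in place of $e^s$, as an affine change of variables, and write $P=\sum c_{ij}s^it^j$. On $[d,2d]^2$ we have $|s|\le1$ and $|t|\le2$, so $\|P\|\le d^22^d\max|c_{ij}|$. By Lemma 5, some point of the arc has $|P|\ge\vartheta\|P\|$, where $\vartheta=d^{-O(d^2)}\le1$ depends only on $d$.

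Choose $K=\lceil8d/\vartheta\rceil$. At that point, rounding $\sigma$ down and $\tau$ up gives a grid point with $f>y$. The opposite rounding gives one with $f<y$. By Markov's polynomial inequality, the partial derivatives of $P$ are at most $2d\|P\|$ in absolute value on the square. Thus $P$ has the same sign at both grid points, with modulus at least $\vartheta\|P\|/2$.

At one of the two points, $\mathbb E_{\sigma\tau}\bar F=P+\mathbb E_{\sigma\tau}F_1$ has the opposite sign. By (14), $\vartheta\|P\|/2\le(dK)^2\Delta$. Now (15) gives $D\ge N^{d/2}d^{-O(d^2)}$. Since $N\ge m_1/(6d)$, this proves (8).

*Step 5: the consequences.* The upper bounds follow from Theorem 1 and the calculation in Corollary 1.

For the first lower bound, take $d=\lfloor c\,\ell(1/\epsilon)\rfloor$ with a small absolute $c>0$, and choose $\epsilon_0$ small enough that $d\ge2$. In the stated range, $d^2\log d\le c^2\log(1/\epsilon)$ and $d\log d\le c\log m$. Hence (8) applies and gives $\mathcal D(\epsilon)\ge m_1^{d/4}$.

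For the second, take $d=\lfloor c_\alpha\log m/\log\log m\rfloor$ with a small $c_\alpha>0$, and put $\epsilon=d^{-C_0d^2}$. Then

$$\epsilon^\alpha\mathcal D(\epsilon)\ge m_1^{d/2}d^{-(1+\alpha)C_0d^2}\ge m_1^{d/4}.\qquad∎$$

**Proof of Proposition 2.** We reduce from positive one-in-three satisfiability, which is NP-complete [20]. For each variable $j$, introduce primary factors $v_j,\bar v_j$ and other factors $u_j,\bar u_j$. Take $a=1$ and $x=0$, and form the following list of cases.

| Active factors | Sentence |
|---|---|
| none | $1$ |
| $\{u_j,\bar u_j\}$, $\{v_j,u_j\}$ or $\{\bar v_j,\bar u_j\}$ | $1$ |
| $\{v_j,\bar v_j\}$ | $16/15$ |
| $\{u_i,u_j,u_l\}$ for a clause $\{i,j,l\}$ | $3/4$ |

Suppose the formula is satisfiable. Put $q_j=1/4$ for true variables and $q_j=-1/4$ for false ones. Set $h_0=0$, $\bar q_j=-q_j$, $1+p_j=(1+q_j)^{-1}$ and $1+\bar p_j=(1-q_j)^{-1}$. These parameters produce the listed sentences, and all pairs are admissible.

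Conversely, suppose an estimate fits every listed case within a sufficiently small absolute constant $c$. Then $\hat h_0=O(c)$. The numbers $1+\hat h_0+\hat q_j$ and $1+\hat h_0+\hat{\bar q}_j$ have sum $2+O(c)$ and product $15/16+O(c)$. Thus $\hat q_j=\pm1/4+O(c)$, and the clause cases force these signs to be a satisfying assignment.

Feed the predictor independent uniform cases from the list, whose length we denote by $n_0$. An estimate that does not fit the whole list has conditional expected regret at least $c^2/n_0$. For a satisfiable formula, the probability that none of the first $n$ estimates fits is therefore at most $n_0A(m)/(c^2n^\alpha)$. This is below $1/2$ for a quasi-polynomial $n$. Testing the signs of every estimate, and stopping if the time bound is exceeded, gives the required algorithm. ∎

## References

[1] R. Dai, X. Zheng, F. Wang and L. Guo, "Judicial sentencing prediction based on hybrid models and two-stage learning algorithms," arXiv:2511.15374, 2025.

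[2] F. Wang, L. Zhang and L. Guo, "Applications of nonlinear recursive identification theory in sentencing data analyses," *Sci. Sin. Inform.*, vol. 52, 2022.

[3] Y. Jin, X. Zheng and L. Guo, "Adaptive sentencing prediction with guaranteed accuracy and legal interpretability," arXiv:2505.14011, 2025.

[4] L. Zhang and L. Guo, "Adaptive identification with guaranteed performance under saturated-observation and non-persistent excitation," arXiv:2207.02422, 2022.

[5] Y. Liu, X. Zheng, Z. Liu and L. Guo, "Gradient-based adaptive prediction and control for nonlinear dynamical systems," arXiv:2602.11899, 2026.

[6] X. Zheng, Y. Jin and L. Guo, "Analysis of Adam algorithms for stochastic dynamic systems," arXiv:2606.28879, 2026.

[7] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[8] S. Goel and A. Klivans, "Learning neural networks with two nonlinear layers in polynomial time," *Proc. COLT*, 2019.

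[9] A. Klivans, R. O'Donnell and R. Servedio, "Learning intersections and thresholds of halfspaces," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[10] K. Mahler, "Zur Approximation der Exponentialfunktion und des Logarithmus," *J. Reine Angew. Math.*, vol. 166, 1932.

[11] I. J. Schoenberg, "On Pólya frequency functions I," *J. Analyse Math.*, vol. 1, 1951.

[12] V. Vovk, A. Takemura and G. Shafer, "Defensive forecasting," *Proc. AISTATS*, 2005.

[13] E. Hazan, A. Agarwal and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[14] Y. Freund, R. Schapire, Y. Singer and M. Warmuth, "Using and combining predictors that specialize," *Proc. STOC*, 1997.

[15] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[16] A. Razborov and A. Sherstov, "The sign-rank of AC⁰," *SIAM J. Comput.*, vol. 39, 2010.

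[17] A. Sherstov, "Optimal bounds for sign-representing the intersection of two halfspaces by polynomials," *Combinatorica*, vol. 33, 2013.

[18] D. Coman and E. Poletsky, "Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$," *Proc. Amer. Math. Soc.*, vol. 131, 2003.

[19] I. Doron-Arad, I. Mehalel and E. Mossel, "Online realizable regression and applications for ReLU networks," arXiv:2602.19172, 2026.

[20] T. J. Schaefer, "The complexity of satisfiability problems," *Proc. STOC*, 1978.
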